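\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dtot}{d_{tot}}
\newcommand{\dmin}{d_{min}}
\newcommand{\dmax}{d_{max}}
\newcommand{\grow}{g_{row}}
\newcommand{\err}{p_{err}}
\newcommand{\dhat}{\hat d}
\newcommand{\Dhat}{\hat D}
\newcommand{\Lhat}{\hat L}
\newcommand{\Yhat}{\hat Y}
\newcommand{\Vhat}{\hat V}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\done}{\hfill$\Box$\par\medskip}

\title{A short proof that Preference Frame Models\\ are recoverable by spectral clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
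Guarantees for spectral clustering in graphs of logarithmic degree depend on a sharp bound for the norm of a sparse random matrix. This bound is usually imported, and it is the hardest part of the argument. Wan and Meil\u{a} used such a bound to show that spectral clustering mislabels a fraction $O(1/\log n)$ of the nodes in a Preference Frame Model. Here we prove their theorem from first principles. The norm bound comes from one short count of closed walks, in which the steps are sorted by whether they cross a bridge. The only tools are the singular value decomposition and the inequalities of Markov, Jensen and Weyl. The resulting error bound holds for every $n\ge3$ and has one term fewer than the original.
\end{abstract}

\section{Introduction}

The Preference Frame Model (PFM) of Wan and Meil\u{a} \cite{WM} contains the Stochastic Block-Model and its degree-corrected version. Their main result, Theorem 3 of \cite{WM}, says that normalized spectral clustering achieves weak recovery in this class when the degrees are of order $\log n$. At this density the matrix Bernstein inequality \cite{Tropp} does not show that the error in the Laplacian tends to $0$. Their proof therefore adapts the concentration theorem of \cite{LLV}, which rests on Grothendieck--Pietsch factorization. In this paper we show that sparsity makes a direct proof possible. In the trace method each independent cycle of a walk costs a factor of nearly $1/n$, and this pays for a very crude count of the walks. We use the count to prove the whole theorem, quoting no result on random matrices, eigenvector perturbation or K-means.

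\section{The Preference Frame Model}
\label{sec:model}

Let $S$ be a symmetric $n\times n$ matrix with entries in $[0,1]$. The observed graph has a symmetric adjacency matrix $A$, whose entries $A_{ij}$, $i\le j$, are independent Bernoulli$(S_{ij})$ variables. (Self-loops may also be left out; see the end of Section \ref{sec:concentration}.) Write
\[
d_i=\sum_jS_{ij},\qquad D=\diag(d_{1:n}),\qquad P=D^{-1}S,\qquad L=D^{-1/2}SD^{-1/2}.
\]
A hat marks the same quantity computed from $A$. The matrices $P$ and $L$ are similar, and we order their eigenvalues so that $1=|\lambda_1|\ge\dots\ge|\lambda_n|$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm.

Let $C_1,\dots,C_K$ partition the nodes into nonempty clusters, with $2\le K<n$. The model is a {\em PFM} if there is a non-singular $K\times K$ stochastic matrix $R$, the {\em frame}, such that
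\begin{equation}\label{eq:frame}
\sum_{j\in C_m}P_{ij}=R_{km}\qquad\text{for all $k,m$ and all $i\in C_k$.}
\end{equation}
We set $d_{C_k}=\sum_{i\in C_k}d_i$, $\dtot=\sum_id_i$ and $\pi_k=d_{C_k}/\dtot$. Since $d_{C_k}R_{km}$ is the total weight between $C_k$ and $C_m$, the frame is reversible with stationary distribution $\pi$. The separation of the clusters will be measured by
\[
g=\min_{k\ne m}\left(\frac1{\pi_k}+\frac1{\pi_m}\right).
\]

In the {\em homogeneous} model (HPFM), $S_{ij}=w_iw_jB_{km}$ for $i\in C_k$ and $j\in C_m$, where the weights $w_i$ are positive and $B$ is symmetric and non-singular.\footnote{In \cite{WM}, $B$ is written as a non-singular reversible transition matrix with each column divided by its stationary probability.} This is a PFM. Indeed, \eqref{eq:frame} holds with $R$ obtained by normalizing the rows of the non-singular matrix $(B_{km}\sum_{j\in C_m}w_j)_{k,m}$.

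\section{The algorithm and the recovery theorem}

The algorithm analyzed in \cite{WM} is the following one, from \cite{MS}.

\begin{center}
\fbox{\parbox{0.93\linewidth}{
{\bf Algorithm 1: Spectral Clustering.} The input is $A$ and $K$.\\[2pt]
1. Form $\Lhat=\Dhat^{-1/2}A\Dhat^{-1/2}$.\\
2. Let the columns of $\Yhat\in\mathbb R^{n\times K}$ be orthonormal eigenvectors of $\Lhat$ for its $K$ eigenvalues of largest magnitude.\\
3. Let $\Vhat=\Dhat^{-1/2}\Yhat$.\\
4. Return an optimal K-means clustering $\hat C_1,\dots,\hat C_K$ of the rows of $\Vhat$.}}
\end{center}
Its mis-clustering rate is
\begin{equation}\label{eq:perr}
\err=1-\frac1n\max_{\phi:[K]\to[K]}\sum_k|C_{\phi(k)}\cap\hat C_k|.
\end{equation}

\begin{theorem}[Mis-clustering rate in the PFM and HPFM]\label{thm:main}
Let $A$ be sampled from a PFM on $n\ge3$ nodes, and let $\gamma\ge1$. Write $\dmin=\min_id_i$, $\dhat_{min}=\min_i\dhat_i$ and $\dmax=\max_{ij}nS_{ij}$. Consider the following conditions.
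\begin{assumption}\label{as:obs} $\dhat_{min}\ge\log n$.\end{assumption}
\begin{assumption}\label{as:min} $\dmin\ge\log n$.\end{assumption}
\begin{assumption}\label{as:max} $\dmax\le\varkappa\log n$.\end{assumption}
\begin{assumption}\label{as:gap} The spectrum of $R$ is $\lambda_{1:K}$, and $\sigma=|\lambda_K|-|\lambda_{K+1}|>0$.\end{assumption}
There is a constant $C_0$, depending only on $\varkappa$, such that the following implications hold with probability at least $1-e^{-\gamma}$.
\head{PFM} Under Assumptions \ref{as:obs}--\ref{as:gap},
\begin{equation}\label{eq:main}
\err\le\frac{C_0K\gamma^2}{g\,\sigma^2\log n}.
\end{equation}
\head{HPFM} Under Assumptions \ref{as:obs}--\ref{as:max}, the bound \eqref{eq:main} holds with $\sigma=|\lambda_K|$.

\medskip\noindent
If $C_0K\gamma^2<\sigma^2\log n$, both statements remain true when $\phi$ in \eqref{eq:perr} must be a permutation.
\end{theorem}

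Assumption \ref{as:obs} concerns the sample. As in \cite{WM}, we do not condition on it: we bound the probability that it holds while \eqref{eq:main} fails.

Theorem \ref{thm:main} contains Theorem 3 of \cite{WM}. That theorem assumes in addition that $n$ is large and that the quantity
\[
\grow=\min_{k\ne m}\left[\frac1{c_{max}}\left(\frac1{\rho_k}+\frac1{\rho_m}\right)-\frac1{\sqrt{\rho_k\rho_m}}\left(\frac1{c_{min}}-\frac1{c_{max}}\right)\right]
\]
is positive. Here $\rho$ is the stationary distribution in their parametrization, and $c_{max},c_{min}$ are the extreme values of $\pi_k/\rho_k$.\footnote{This is the normalization in the proofs of \cite{WM}. The statement of their Proposition 4 uses $d_{C_k}/(n\rho_k)$ instead. That multiplies $\grow$ by $n/\dtot\le1$ and only weakens \eqref{eq:WM}.} It concludes, for each $\epsilon>0$, that
\begin{equation}\label{eq:WM}
\err\le\frac{K\dtot}{n\dmin\grow}\left[\frac{C_0\gamma^4}{\sigma^2\log n}+\frac{4\epsilon^2}{\dhat_{min}}\right]
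\end{equation}
with probability at least $\bigl(1-2\exp\frac{-\epsilon^2}{2+\epsilon/\sqrt{\log n}}\bigr)(1-e^{-\gamma})$, where again $\sigma=|\lambda_K|$ for the HPFM. For any positive vector $\rho$ we have $c_{max}\rho_k\ge\pi_k$, and so $\grow\le g$. Also $\dtot\ge n\dmin$ and $\gamma^4\ge\gamma^2$. Hence \eqref{eq:main} implies \eqref{eq:WM}, even with the $\epsilon$ term deleted, and it holds with a larger probability.

\subsection{Outline of the proof and main ideas}

We keep the usual three steps: $\Lhat$ is close to $L$, so $\Vhat$ is close to a piecewise constant matrix, so K-means makes few errors. The last two steps are deterministic and are in Section \ref{sec:matrix}. They become short once we work with normalized cluster indicators in place of eigenvectors, so that $R$ is never diagonalized.

The main simplification is in the first step, in Section \ref{sec:concentration}. We bound the norm of $W=A-S$ by counting walks. The vector of degree errors is $W\mathbf 1$, so this bound also controls the normalization of the Laplacian. The only other probabilistic estimate is a bound on a weighted average of the squared degree errors, which takes us from $\Yhat$ to $\Vhat$.

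\subsection{Cluster separation and bounding the noise}

\begin{proposition}[Cluster separation]\label{prop:sep}
In a PFM, let $V_{ik}=d_{C_k}^{-1/2}$ for $i\in C_k$ and $V_{ik}=0$ otherwise, and let $Y=D^{1/2}V$. The columns of $Y$ are orthonormal. They span an invariant subspace of $L$, on which $L$ has the eigenvalues of $R$. For $i\in C_k$ and $j\in C_m$ with $k\ne m$,
\begin{equation}\label{eq:sep}
\|V_{i:}-V_{j:}\|^2=\frac1{d_{C_k}}+\frac1{d_{C_m}}\ge\frac g{\dtot}.
\end{equation}
In a HPFM, Assumption \ref{as:gap} holds with $\sigma=|\lambda_K|$.
\end{proposition}

The next result replaces the imported concentration theorem. It makes no use of the clusters.

\begin{proposition}[Trace bound for sparse graphs]\label{prop:trace}
Suppose that $S_{ij}\le q$ for all $i,j$, and let $p\ge1$ be an integer with $4^pq\le\frac12$. Then
\[
\E\tr(A-S)^{2p}\le2n\,\bigl[16(nq+2p)\bigr]^p.
\]
\end{proposition}

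To see the idea, consider first a closed walk on a tree. Half of its steps lead back towards the start, and these involve no choice. If the walk has $r$ independent cycles, the same is true of its steps along bridges. A repeated step along any other edge has at most $2r\le 2^r$ choices. These choices contribute at most $4^{pr}$ in all, while the cycles cost $q^r$. Under Assumption \ref{as:max} the condition $4^pq\le\frac12$ allows $p\approx\frac12\log n$, which is large enough to absorb the factor $n$.

\section{Related work}

\head{Earlier ideas used here} The model and the recovery theorem are due to Wan and Meil\u{a} \cite{WM}, and the three-step plan goes back at least to \cite{RCY}. The invariant subspace in Proposition \ref{prop:sep} is from \cite{MS}, and \eqref{eq:sep} is the analogue of \cite[Lemma 2.1]{LR}. Lemma \ref{lem:DK} is the Davis--Kahan theorem \cite{DK}, in a form that needs only the population eigengap, as in \cite{YWS}. Lemma \ref{lem:kmeans} is a version of the K-means arguments in \cite{RCY} and \cite[Lemma 5.3]{LR}. The splitting of $\Lhat-L$ in Proposition \ref{prop:lap}, with a Frobenius bound on the part involving $S$, follows \cite{LLV,WM}. We prove each of these in the form we need.

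\head{Counting walks} Encoding a walk by the types of its steps is the method of F\"uredi and Koml\'os \cite{FK}; see also \cite{BS}. Charging a weight to each step is developed in \cite{KPX}. Trading the choices at cycles against their small probability is familiar from counts of non-backtracking walks \cite{BBK}. Our contribution is to sort the steps by bridges. This gives the right order at degree $\log n$ from ordinary walks, with no pruning of the graph and no conditioning. We do not know an earlier source for this argument. The norm bound it yields is well known.

\subsection{A comparison with other routes to the theorem}

\head{Wan and Meil\u{a} \cite{WM}} Their proof modifies that of \cite{LLV}, which decomposes the graph by repeated Grothendieck--Pietsch factorization. They then use a low-rank approximation lemma, the Davis--Kahan theorem, and estimates on the eigenvectors of $R$. Their $\epsilon$ term comes from a Chernoff bound for one degree, applied to the maximum over all nodes. That step would need a union bound; Lemma \ref{lem:deg} avoids the maximum.

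\head{Lei and Rinaldo \cite{LR}; Deng, Ling and Strohmer \cite{DLS}} We know of no later proof written for the PFM, but one can be assembled from these papers, because Theorem 3.1 of \cite{DLS} gives the concentration of $\Lhat$. It relies on Theorem 5.2 of \cite{LR}, which is proved by the Kahn--Szemer\'edi method in the form of \cite{FO}. That method needs a net of the sphere, a discrepancy property of the graph, and a case analysis of the heavy pairs.

\head{Bandeira and van Handel \cite{BvH}} Theirs is the shortest earlier route to the norm bound that we know. It symmetrizes the entries, compares the trace moments with those of a smaller Gaussian matrix, and bounds that matrix by Slepian's lemma and Gaussian concentration. Proposition \ref{prop:trace} starts from the same expansion of the trace and sums it directly, so none of these steps is needed.

\medskip
These concentration theorems are more general than Proposition \ref{prop:trace}; for example, they cover dense graphs. Assumption \ref{as:max} makes that generality unnecessary here.

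\section{Conclusion}

We have proved the recovery theorem for the PFM by elementary means, with a constant that depends only on $\varkappa$. In particular $K$, $\sigma$ and the cluster sizes may vary with $n$. The upper bound on the edge probabilities is what keeps the proof short, since it makes cycles rare enough to be counted crudely. The two sections that follow contain the complete proof.

\section{Deterministic matrix results}
\label{sec:matrix}

\head{Proof of Proposition \ref{prop:sep}} Both $Y^TY=I$ and \eqref{eq:sep} follow directly from the definition of $V$. Let $Z$ be the $n\times K$ matrix of cluster indicators. Then \eqref{eq:frame} reads $PZ=ZR$, that is, $L(D^{1/2}Z)=(D^{1/2}Z)R$, and $D^{1/2}Z$ has the same column space as $Y$. In a HPFM, $L$ has rank at most $K$. The $K$ eigenvalues of $R$ are non-zero, so all other eigenvalues of $L$ vanish.\done

\begin{lemma}[Eigenvectors]\label{lem:DK}
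Under Assumption \ref{as:gap} there is an orthogonal matrix $O$ such that $\|\Yhat-YO\|_F\le\sqrt{8K}\,\|\Lhat-L\|/\sigma$.
\end{lemma}

\head{Proof of Lemma \ref{lem:DK}} Let $\eta=\|\Lhat-L\|$ and $Q=I-YY^T$. By Proposition \ref{prop:sep}, the projection $Q$ commutes with $L$, and $\|LQ\|=|\lambda_{K+1}|$. Let $y$ be a column of $\Yhat$, with eigenvalue $\hat\lambda$. Weyl's inequality says that the $k$-th singular values of $\Lhat$ and $L$ differ by at most $\eta$, so $|\hat\lambda|\ge|\lambda_K|-\eta$. From $\hat\lambda Qy=LQy+Q(\Lhat-L)y$ we get
\[
(|\lambda_K|-\eta)\|Qy\|\le|\lambda_{K+1}|\,\|Qy\|+\eta .
\]
As $\|Qy\|\le1$, it follows that $\sigma\|Qy\|\le2\eta$. Take a singular value decomposition $Y^T\Yhat=U_1\diag(s_{1:K})U_2^T$ and put $O=U_1U_2^T$. Since $0\le s_k\le1$,
\[
\|\Yhat-YO\|_F^2=2\sum_k(1-s_k)\le2\sum_k(1-s_k^2)=2\|Q\Yhat\|_F^2\le\frac{8K\eta^2}{\sigma^2}.
\]
\done

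\begin{lemma}[K-means]\label{lem:kmeans}
Let $O$ be orthogonal and let $\beta=16\,\dmax\|\Vhat-VO\|_F^2$. Then $\err\le\beta/g$. If $\beta<1$, this remains true when $\phi$ must be a permutation.
\end{lemma}

\head{Proof of Lemma \ref{lem:kmeans}} Let $u_m$ be the common row of $VO$ on $C_m$, and let row $i$ of $M$ be the K-means center assigned to node $i$. By optimality $\|\Vhat-M\|_F\le\|\Vhat-VO\|_F$, so $\|M-VO\|_F\le2\|\Vhat-VO\|_F$.

Choose $\phi(k)$ so that $u_{\phi(k)}$ is nearest, among $u_{1:K}$, to the center of $\hat C_k$. If $i\in C_m\cap\hat C_k$, the triangle inequality gives $\|u_m-u_{\phi(k)}\|\le2\|M_{i:}-u_m\|$. Square this, use \eqref{eq:sep}, and sum over the mislabeled nodes:
\[
\sum_k\sum_{m\ne\phi(k)}|C_m\cap\hat C_k|\left(\frac1{d_{C_m}}+\frac1{d_{C_{\phi(k)}}}\right)\le4\|M-VO\|_F^2\le\frac\beta{\dmax}.
\]
Every $d_i$ is at most $\dmax$, so each mislabeled node contributes at least $g/\dtot\ge g/(n\dmax)$. Hence $\phi$ mislabels at most $n\beta/g$ nodes. If $\phi$ omits a value $m$, then all of $C_m$ is mislabeled. The left side is then at least $|C_m|/d_{C_m}\ge1/\dmax$, which forces $\beta\ge1$.\done

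\section{Concentration results and the proof of Theorem \ref{thm:main}}
\label{sec:concentration}

\head{Proof of Proposition \ref{prop:trace}} With $W=A-S$, the quantity $\E\tr W^{2p}$ is the sum of $\E[W_{i_0i_1}\cdots W_{i_{2p-1}i_{2p}}]$ over the closed walks $i_0,\dots,i_{2p}=i_0$. The entries are independent and centered, so we need only consider walks that use each of their undirected edges at least twice. The distinct edges of such a walk form a connected graph, possibly with loops. Say it has $v$ nodes and $v-1+r$ edges, where $r\ge0$. Since $\E|W_{ij}|^t\le\E W_{ij}^2\le q$ for $t\ge2$, the walk contributes at most $q^{v-1}q^r$.

A {\em bridge} is an edge whose removal disconnects this graph. {\em Each node meets at most $2r$ non-bridges.} Indeed, the $r$ edges outside a spanning tree each close one cycle with the tree. Every non-bridge lies on one of these $r$ cycles, and a cycle has at most two edges at any node.

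Give each step of the walk one of four types:
\begin{enumerate}
\item[(a)] it crosses a bridge, leaving the side that contains $i_0$;
\item[(b)] it crosses a bridge, returning to the side that contains $i_0$;
\item[(c)] it uses a non-bridge for the first time;
\item[(d)] it uses a non-bridge that was used before.
\end{enumerate}
A closed walk crosses each bridge equally often in the two directions, and each non-bridge is used at least twice. So at most $p$ steps have type (a) or (c).

Give a step weight $q$ if it reaches a new node and weight $1$ otherwise, so that the weights multiply to $q^{v-1}$. Now fix $r$, $i_0$ and the sequence of types, and consider only walks with these data. Given the steps made so far, we bound the total weight of the possible next steps.
\begin{itemize}
\item For type (a) or (c) it is at most $nq+2p$, since there are at most $n$ new nodes and $2p$ old ones.
\item For type (b) it is at most $1$. The walk first entered the far side of the bridge through that same bridge. So the step must reverse the one by which the current node was first reached.
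\item For type (d) it is at most $2r\le2^r$. The step must follow the edge of an earlier step of type (c), and at most $2r$ of these edges meet the current node.
\end{itemize}
Summing over the steps one at a time, from the last to the first, shows that these walks have total weight at most $(nq+2p)^p(2^r)^{2p}$. There are $n$ choices of $i_0$ and $4^{2p}$ sequences of types. Therefore
\[
\E\tr W^{2p}\le n\,16^p(nq+2p)^p\sum_{r\ge0}(4^pq)^r\le2n\,[16(nq+2p)]^p .
\]
\done

From now on Assumptions \ref{as:min} and \ref{as:max} are in force. We write $\ell=\log n\ge1$, $q=\varkappa\ell/n$ and $\Delta=\Dhat^{-1/2}-D^{-1/2}$. Whenever Assumption \ref{as:obs} holds,
\begin{equation}\label{eq:Delta}
|\Delta_{ii}|=\frac{|\dhat_i-d_i|}{\sqrt{d_i\dhat_i}\,\bigl(\sqrt{d_i}+\sqrt{\dhat_i}\bigr)}\le\frac{|\dhat_i-d_i|}{2\ell\sqrt{d_i}}.
\end{equation}

\begin{proposition}[Concentration of the Laplacian]\label{prop:lap}
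There is a constant $\Psi$, depending only on $\varkappa$, such that with probability at least $1-e^{-\gamma}/2$, Assumption \ref{as:obs} implies $\|\Lhat-L\|\le\Psi\gamma/\sqrt\ell$.
\end{proposition}

\head{Proof of Proposition \ref{prop:lap}} Both $\Lhat$ and $L$ are symmetric and similar to stochastic matrices, so $\|\Lhat-L\|\le2$. By enlarging $\Psi$, we may therefore assume that $\gamma\le\ell$ and that $n$ is large in terms of $\varkappa$. Take $p=\lceil\ell/2\rceil$. Then $4^pq\le4\varkappa\ell\,n^{\log2-1}\le\frac12$ and $nq+2p\le(\varkappa+3)\ell$. Since $\|W\|^{2p}\le\tr W^{2p}$, Proposition \ref{prop:trace} and Markov's inequality give
\[
\Pr\left[\|W\|>4e^3\sqrt{(\varkappa+3)\ell}\,\right]\le2ne^{-6p}\le2n^{-2}\le e^{-\gamma}/2 .
\]
It remains to bound $\|\Lhat-L\|$ by $\|W\|$. The numbers $\dhat_i-d_i$ are the entries of $W\mathbf1$, so \eqref{eq:Delta} gives
\[
\|S\Delta\|=\|\Delta S\|\le\|\Delta S\|_F\le q\sqrt n\,\frac{\|W\mathbf1\|}{2\ell^{3/2}}\le\frac{\varkappa\|W\|}{2\sqrt\ell}.
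\]
Finally, $\Lhat-L=\Dhat^{-1/2}W\Dhat^{-1/2}+\Delta S\Dhat^{-1/2}+D^{-1/2}S\Delta$, and hence $\|\Lhat-L\|\le(1+\varkappa)\|W\|/\ell$.\done

\begin{lemma}[Average degree error]\label{lem:deg}
Define $T\ge0$ by $T^2=\frac1K\sum_k\sum_{i\in C_k}(\dhat_i-d_i)^2/d_{C_k}$. Then $T\le4\gamma$ with probability at least $1-e^{-\gamma}/2$.
\end{lemma}

\head{Proof of Lemma \ref{lem:deg}} Let $z_i=(\dhat_i-d_i)/\sqrt{d_i}=\sum_jW_{ij}/\sqrt{d_i}$. The summands are independent, centered and at most $1$ in magnitude. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\E e^{\pm z_i}\le\prod_j(1+S_{ij}/d_i)\le e$, and so $\E\cosh z_i\le e$.

Now $T^2$ is a convex combination of the $z_i^2$, with weight $d_i/(Kd_{C_k})$ for $i\in C_k$. The function $\cosh\sqrt x=\sum_{t\ge0}x^t/(2t)!$ is convex for $x\ge0$, so Jensen's inequality gives $\E\cosh T\le e$. By Markov's inequality, $\Pr[T>4\gamma]\le2e^{1-4\gamma}\le e^{-\gamma}/2$.\done

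\head{Proof of Theorem \ref{thm:main}} By Proposition \ref{prop:sep}, the HPFM statement is a special case of the PFM statement. With probability at least $1-e^{-\gamma}$, the conclusions of Proposition \ref{prop:lap} and Lemma \ref{lem:deg} both hold. Consider such a sample, and suppose that it satisfies Assumption \ref{as:obs}. With $O$ from Lemma \ref{lem:DK},
\[
\Vhat-VO=\Dhat^{-1/2}(\Yhat-YO)+\Delta YO .
\]
For $i\in C_k$, row $i$ of $Y$ has squared length $d_i/d_{C_k}$, so \eqref{eq:Delta} gives $\|\Delta YO\|_F\le\sqrt K\,T/(2\ell)$. Using $\sigma\le1$, we obtain
\[
\|\Vhat-VO\|_F\le\frac{\sqrt{8K}\,\Psi\gamma}{\sigma\ell}+\frac{2\sqrt K\,\gamma}{\ell}\le(\sqrt8\,\Psi+2)\frac{\sqrt K\,\gamma}{\sigma\ell}.
\]
Thus in Lemma \ref{lem:kmeans} we have $\beta\le C_0K\gamma^2/(\sigma^2\ell)$, with $C_0=16\varkappa(\sqrt8\,\Psi+2)^2$. That lemma gives both \eqref{eq:main} and the statement about permutations.\done

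\head{Remark on self-loops} Suppose that one sets $A_{ii}=0$ even when $S_{ii}>0$. Such a graph is obtained by sampling the loops and then deleting them, which changes each of $\|A-S\|$ and $T$ by at most $1$. Randomness was used only to bound these two numbers. So Theorem \ref{thm:main} also holds under this convention, with a larger $C_0$.

\end{document}
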